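# THE LIMIT OF MICROBATCHING WITH UNBIASED LOW-PRECISION ACCUMULATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The LPMM training framework sums $N$ stochastic gradients in a quantized accumulator, and its convergence argument lets $N$ grow without bound. We determine how much averaging any number format can do if every write is unbiased. Let the gradient and its noise be isotropic Gaussian, with mean squared norms $A^2$ and $\sigma^2$. Keeping the mean squared error of the accumulated average at most $D$ for all large $N$ requires

$$\tfrac12\log_2(1+A^2/D)+\tfrac12\log_2(1+\sigma^2/D)$$

bits per parameter. This bound holds in every dimension and covers vector quantization, adaptive scales, dithering and variable-length codes. We attain it as the dimension grows, assuming only second moments. For fixed $A,\sigma>0$, the optimal error with $b$ bits therefore decays as $A\sigma2^{-b}$, whereas rounding the exact average once gives order $4^{-b}$. Tuning the accumulator to one known $N$ saves at most two bits. On an explicit example, LPMM's 8-bit quantizer never does better than an exact average of 254 gradients, while an optimal 8-bit accumulator reaches about 10,600 in high dimension.

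## 1 INTRODUCTION

Large models are often trained with batches that do not fit on a device. The batch is then processed in pieces, and their gradients are added into a buffer as large as the model.

Low-Precision Model Memory (LPMM; Anonymous, n.d.) keeps this buffer in 8 bits. It combines two remedies for arithmetic underflow:

1. **Unbiased rounding**, which preserves each small addition in expectation.
2. **Microbatching**, which adds $N$ gradients before changing the parameters.

Its convergence bound divides the parameter quantization error by $N$. From this, its authors conclude that any precision suffices when $N$ is large enough. They observe that the accumulator's own error increases with $N$, but do not quantify the increase.

We ask how small that error can be over all formats and all unbiased rounding rules. The answer is a sum of two bit costs. The first is the usual cost of storing an unbiased estimate of the gradient. The second has the same form with the noise in place of the gradient, and it does not vanish as $N\to\infty$. Thus the mean-square law of large numbers fails at every fixed bit width. When gradient and noise have equal size, half of the bits go to the second cost.

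The lower bound (Theorem 1) also treats unequal coordinate variances and non-Gaussian product distributions. Its proof constructs a Gaussian vector whose correlation with the accumulated error grows linearly in $N$. The matching accumulator (Theorem 2) skips most writes. Section 5 gives the consequences for LPMM.

## 2 RELATED WORK

**Low-Precision Training.** Connolly et al. (2021) give upper bounds on the error of summation with stochastic rounding. Recent analyses treat quantized weights (Nikdan et al., 2026), optimizer states (Topollai & Choromanska, 2026) and features (Wang & Mahoney, 2026). These works study specified rounding schemes. To our knowledge, the optimal error of unbiased accumulation over all formats has not been determined.

**Unbiased Compression.** For one vector, the best relative variance at $b$ bits per coordinate tends to $1/(4^b-1)$ in high dimension; see Safaryan et al. (2022) and Albasyoni et al. (2020). This worst-case bound cannot simply be iterated, because an accumulator's input lies close to a value that it already represents. Kim (2026) gives lower bounds for optimization with a bit budget on each communicated gradient. Our construction uses the convex-hull quantizer of Gandikota et al. (2021).

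**Estimation With Finite Memory.** The closest earlier result is due to Leighton & Rivest (1986). They show that time-invariant randomized machines with $K$ states estimate a Bernoulli mean with optimal squared error $\Theta(1/K)$. Berg et al. (2023) survey this area and explain why access to a clock changes it. Our bound assumes unbiasedness instead of time invariance, holds in any dimension, and has an asymptotically exact constant.

Braverman et al. (2020) prove streaming lower bounds for sums of coins. Wu et al. (2026) find, up to constants, the minimax risk for a Gaussian mean in the unit ball with $2^{bd}$ states, a clock and a known horizon. Their estimators need not be unbiased, and their risk tends to order $4^{-b}$ with no noise term. The second cost in our formula is therefore a price of unbiased writes.

**Optimal Transport.** We use the coordinatewise coupling of Rosenblatt (1952), as in Talagrand's (1996) transport inequality, and Fathi's (2018) symmetric form of that inequality. Bai et al. (2023) apply related inequalities to coding converses. Maximal correlation with a Gaussian is also used in martingale transport (Backhoff-Veraguas et al., 2020). Our contribution is to reuse one Gaussian vector across all writes and to split the bit budget between it and the unknown gradient.

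## 3 ACCUMULATING GRADIENTS IN LOW PRECISION

This section states the problem, shows it on LPMM's quantizer, and describes the rule that will prove optimal. All proofs are in Appendix A.

### 3.1 Basic Framework

Fix one parameter update, and let $v=\nabla f(\theta)\in\mathbb R^d$ be the true gradient, which may be random. The stochastic gradients are $X_i=v+\xi_i$. LPMM computes

$$g_0=0,\qquad g_i=Q(g_{i-1}+X_i),\tag{1}$$

where $\mathbb E[Q(y)]=y$. We study the error

$$\mathcal E_N=\mathbb E\|g_N/N-v\|^2 .$$

For independent noise with $\mathbb E\|\xi_i\|^2=\sigma^2$, exact arithmetic gives $\mathcal E_N=\sigma^2/N$. We therefore call $\sigma^2/\mathcal E_N$ the *effective count*.

### 3.2 The Saturation Problem

LPMM splits a vector into groups of $G$ coordinates. In each group $y$, it rounds every coordinate stochastically to a multiple of $\|y\|_\infty/B$. We take $B=127$ for 8 bits, and LPMM uses $G=2048$.

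**Proposition 1.** *Let $G\ge2$. In each group, let the first coordinate of $X_i$ equal $1$ and let the others be independent fair signs. Even if the scales are stored exactly, LPMM's quantizer gives $\mathcal E_N\ge\sigma^2/(2B)$ for every $N$, and $\mathcal E_N\to\sigma^2/(2B)$.*

The grid spacing grows in proportion to $i$, and so does the variance of the $i$-th rounding. The total variance is of order $N^2$, which cancels the gain from averaging. Section 4 shows that a change of format cannot remove this effect in general.

### 3.3 An Accumulator That Writes Rarely

Algorithm 1 stores the running average. After an initial phase, it updates with a fixed weight and a decreasing probability. This device is borrowed from approximate counting (Morris, 1978) and reservoir sampling (Vitter, 1985).

**Algorithm 1** Accumulation with skipped writes

```
Require: unbiased quantizer Q, real parameter k > 0
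1: z_0 ← 0
2: for i = 1, 2, ... do
3:     n ← min(i, k + 1)
4:     with probability n/i:  z_i ← Q(z_{i-1} + (X_i − z_{i-1})/n)
5:     otherwise:             z_i ← z_{i-1}
6:     the stored vector z_i represents g_i = i·z_i
7: end for
```

## 4 THEORY OF UNBIASED ACCUMULATION

Logarithms and entropies are in bits. We write $H$ for entropy and $h$ for differential entropy.

### 4.1 Assumptions

We allow more general rules than (1). At step $i$, a public seed $U_i$ is drawn after $X_i$. It takes countably many values and is independent of everything drawn before it. The accumulator then writes a binary string, using the entire history and private randomness if it wishes. The value $g_i$ is a function of this string, of $i$, and of $U_{\le i}$. Let $\mathcal F_i$ be generated by $v,X_{\le i},U_{\le i},g_{\le i}$.

1. *(Unbiased writes)* $g_0=0$, $\mathbb E\|g_i\|^2<\infty$, *and* $\mathbb E[g_i\mid\mathcal F_{i-1},X_i]=g_{i-1}+X_i$.
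2. *(Bit budget) For each $i$ and each value of the seeds, the possible strings are prefix-free. The mean length at step $i$ is at most $bd$, where $b>0$.*
3. *(Product source) The coordinates $v_j$ are independent, with finite variances $a_j^2\ge0$. The $\xi_i$ share one law, with independent centered coordinates of finite variances $s_j^2>0$. Each $\xi_i$ is independent of $\mathcal F_{i-1}$.*

Assumption 1 generalizes the unbiased quantizer of LPMM. Assumption 2 charges for stored scales but not for the clock or the seeds. We use it only through $H(g_i\mid U_{\le i})\le bd$. The upper bound does not need Assumption 3.

For a real random variable $Y$, let $\Delta(Y)=\frac12\log(2\pi e\operatorname{Var}Y)-h(Y)\ge0$, with $\Delta(Y)=0$ for constants. Put

$$\Delta=\frac1d\sum_j\big(\Delta(v_j)+\Delta(\xi_{1,j})\big),$$

and assume it is finite. It is zero for Gaussians. It is arbitrarily small for Gaussians truncated far enough out, so our bounds also apply to formats that accept only bounded inputs.

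Define

$$R_j(D)=\tfrac12\log(1+a_j^2/D)+\tfrac12\log(1+s_j^2/D),$$

$$D^*(b)=\inf\Big\{\sum_jD_j:\ D_j>0,\ \sum_jR_j(D_j)\le bd\Big\}.$$

In the *isotropic case*, $a_j^2=A^2/d$ and $s_j^2=\sigma^2/d$. By convexity of $R_j$, the value $D^*(b)$ is then the positive root of

$$(1+A^2/D)(1+\sigma^2/D)=4^b.\tag{2}$$

For fixed $A,\sigma>0$, this gives $D^*(b)\sim A\sigma2^{-b}$ as $b\to\infty$.

### 4.2 The Lower Bound

Let $D_{i,j}=\mathbb E(g_{i,j}/i-v_j)^2$ and $\tilde s_j=s_j2^{-\Delta(\xi_{1,j})}$. The first lemma shows that limited entropy forces the standard deviation of the accumulated error to grow linearly.

**Lemma 1.** *Under Assumptions 1–3, there are numbers $r_{i,j}\ge0$, with $r_{0,j}=0$, such that for all $i,N\ge1$ and all $j$,*

$$\sum_jr_{i,j}\le H(g_i\mid v,U_{\le i}),\tag{3}$$

$$\sqrt{D_{N,j}\,(1-4^{-r_{N,j}})}\ \ge\ \frac{\tilde s_j}{N}\sum_{i=0}^{N-1}2^{-r_{i,j}}.\tag{4}$$

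An accurate accumulator also spends bits on describing $v$. These are unavailable in (3).

**Lemma 2.** *Under Assumptions 1–3, for every $i\ge1$,*

$$H(g_i\mid v,U_{\le i})+\sum_j\tfrac12\log(1+a_j^2/D_{i,j})\le bd+\sum_j\Delta(v_j).\tag{5}$$

Together, the lemmas give the main result.

**Theorem 1.** *Suppose Assumptions 1–3 hold, in any dimension $d$.*

*(a) For any $M\ge1$, let $w_1,\dots,w_M$ be the probability weights with $w_N\propto1/(N+1)$. Then $\sum_{N\le M}w_N\mathcal E_N\ge D^*(b+\Delta)$. In particular,*

$$\limsup_{N\to\infty}\mathcal E_N\ge D^*(b+\Delta).$$

*(b) For every $N$, we have $\mathcal E_N\ge D^*(b+\Delta+2)$.*

*(c) If $s_j^2=\sigma^2/d$ for all $j$, then for every $N$,*

$$\mathcal E_N\ge\sigma^2/N_{\max},\qquad N_{\max}=4^\Delta(4^b-1).$$

Parts (b) and (c) use the assumptions only up to step $N$. They therefore cover accumulators designed for a single known horizon.

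The floor also survives a small bias, such as that caused by rare clipping.

**Proposition 2.** *Consider an isotropic Gaussian source with $A>0$. Replace the equality in Assumption 1 by*

$$\mathbb E\big\|\mathbb E[g_i\mid\mathcal F_{i-1},X_i]-g_{i-1}-X_i\big\|^2\le\tau^2,$$

*and keep the other assumptions. Then $\mathcal E=\limsup_N\mathcal E_N$ satisfies*

$$\sqrt{\mathcal E}+\tau\ \ge\ \sigma2^{-b}\max\{1,A/\sqrt{\mathcal E}\}.$$

To go far below $A\sigma2^{-b}$, the bias of a single write must thus be much larger than the final root mean squared error.

### 4.3 A Matching Upper Bound

For the upper bound we assume only

$$\mathbb E\|v\|^2\le A^2,\qquad \mathbb E[\xi_i\mid\mathcal F_{i-1}]=0,\qquad\mathbb E\|\xi_i\|^2\le\sigma^2,\tag{6}$$

where $A\ge0$ and $\sigma>0$.

**Lemma 3.** *Let $Q$ be unbiased, with $\mathbb E\|Q(y)-y\|^2\le\omega\|y\|^2+\eta$ for some $\omega>0$ and $\eta\ge0$. Let $D>0$ solve*

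$$\Big(1+\frac{A^2+\eta/\omega}{D}\Big)\Big(1+\frac{\sigma^2}{D}\Big)=1+\frac1\omega.\tag{7}$$

*Under (6), Algorithm 1 with $k=\sigma^2/D$ satisfies Assumption 1, and $\mathcal E_N\le D+\sigma^2/N$ for every $N$.*

**Theorem 2.** *Fix $b>0$, $\varepsilon>0$ and the ratio $A/\sigma$, and let $D^*(b)$ solve (2). For all sufficiently large $d$, there is one accumulator that, on every source obeying (6), satisfies Assumptions 1–2 and*

$$\mathcal E_N\le\sigma^2/N+(1+\varepsilon)D^*(b)\qquad\text{for every }N.$$

The centered isotropic Gaussian source obeys (6) and has $\Delta=0$. Hence **the minimax value of $\limsup_N\mathcal E_N$ over the class (6) tends to the root of (2) as $d\to\infty$.**

The bound for unequal variances is tight in the same sense. Take a centered Gaussian source with a fixed number of layers of fixed proportions, where $(a_j,s_j)$ is constant in each layer. Apply Theorem 2 to each layer, with the bit allocation that defines $D^*(b)$. This matches Theorem 1(a), so coding the layers jointly gains nothing asymptotically.

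The quantizer used in Theorem 2 has an exponentially large codebook. Lemma 3, however, applies to efficient quantizers too. A purely relative-error quantizer that is $c$ bits from optimal for one write, meaning $1+1/\omega=4^{b-c}$, gives limiting error at most $D^*(b-c)$.

## 5 CONSEQUENCES FOR LPMM

**Useful Number of Microbatches.** By (2), the optimal limiting effective count $N^*$ solves

$$(1+N^*)(1+N^*A^2/\sigma^2)=4^b .$$

Table 1: Values of $N^*$, rounded.

| Bits | $A^2/\sigma^2=0$ | $A^2/\sigma^2=0.01$ | $A^2/\sigma^2=1$ |
|---|---|---|---|
| 2 | 15 | 13 | 3 |
| 4 | 255 | 117 | 15 |
| 8 | 65,535 | 2,510 | 255 |

The LPMM experiments use 8 bits and $N\le16$, well below the values in the last row. At 4 bits, the limit already matters at that $N$ when $A=\sigma$.

The example of Proposition 1 has $A^2/\sigma^2=1/2047$, for which $N^*\approx10{,}600$ at 8 bits. With many groups, Theorem 2 thus improves on LPMM's count of 254 by a factor of more than 41. By Theorem 1, no unbiased 8-bit accumulator can guarantee a limiting count above $N^*$ on all sources with these moments.

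**The Convergence Bound.** Theorem 1 of the LPMM paper contains the terms

$$\frac{\alpha(\sigma^2+\sigma_g^2)}{1-\beta}+\frac{(1+2\beta^2)\sigma_p^2}{2\alpha N(1-\beta)}.$$

Here $\alpha$ is the learning rate and $\beta$ is the momentum factor. The quantities $\sigma_g^2$ and $\sigma_p^2$ bound the variance of one accumulator write and one parameter write.

Since $\mathcal E_N\le(\sigma^2+\sigma_g^2)/N$, noise as in Theorem 1(c) forces $\sigma^2+\sigma_g^2\ge N\sigma^2/N_{\max}$. The two terms therefore sum to at least

$$\frac{\sigma\sigma_p}{1-\beta}\sqrt{2/N_{\max}}$$

for every $\alpha$ and $N$. In the proposed limit $\alpha N\to\infty$, the first term diverges.

**The Optimization Error.** The limit also applies to the iterates themselves.

**Corollary 1.** *Let $f(\theta)=\frac L2\|\theta-\theta_*\|^2$, with additive gradient noise as in Theorem 1(c). Run LPMM-SGDM for $T$ updates from a fixed $\theta_0\ne\theta_*$, with any deterministic schedules for $\alpha$, $\beta$ and $N$. Suppose that all quantizers are unbiased, all states are square integrable, and each accumulation satisfies Assumptions 1–2 conditionally on the past. Then every fixed weighted average $\hat\theta$ of $\theta_0,\dots,\theta_T$ satisfies*

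$$\mathbb E f(\hat\theta)\ge\frac L2\Big(\frac1{\|\theta_0-\theta_*\|^2}+\frac{L^2TN_{\max}}{\sigma^2}\Big)^{-1}.$$

The right side does not depend on $N$. In exact arithmetic, a single update makes the error tend to zero as $N\to\infty$.

## 6 CONCLUSIONS

An accumulator with unbiased writes pays separately for the gradient and for the noise, and the two bit costs add. This determines its optimal limiting error in high dimension and caps the benefit of microbatching in every format. For one known $N$, our general lower bound loses up to two bits. We have not determined the exact optimum in that setting.

## REFERENCES

A. Albasyoni, M. Safaryan, L. Condat, and P. Richtárik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246, 2020.

Anonymous. Training neural networks with low-precision model memory. Manuscript under double-blind review, n.d.

J. Backhoff-Veraguas, M. Beiglböck, M. Huesmann, and S. Källblad. Martingale Benamou–Brenier: a probabilistic perspective. *Annals of Probability*, 2020.

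Y. Bai, X. Wu, and A. Özgür. Information constrained optimal transport: from Talagrand, to Marton, to Cover. *IEEE Transactions on Information Theory*, 2023.

T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2023.

M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

M. P. Connolly, N. J. Higham, and T. Mary. Stochastic rounding and its probabilistic backward error analysis. *SIAM Journal on Scientific Computing*, 2021.

M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electronic Communications in Probability*, 2018.

V. Gandikota, D. Kane, R. K. Maity, and A. Mazumdar. vqSGD: vector quantized stochastic gradient descent. In *AISTATS*, 2021.

M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.

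F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 1986.

R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 1978.

M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: quantized training without full-precision master weights. arXiv:2601.22101, 2026.

M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 1952.

M. Safaryan, E. Shulgin, and P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. *Information and Inference*, 2022.

F. J. Samaniego. Estimating a binomial parameter with finite memory. *IEEE Transactions on Information Theory*, 1973.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

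K. Topollai and A. Choromanska. Understanding quantization of optimizer states in LLM pre-training: dynamics of state staleness and effectiveness of state resets. arXiv:2603.16731, 2026.

J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 1985.

Z. Wang and M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.

Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

A. D. Wyner. Random packings and coverings of the unit n-sphere. *Bell System Technical Journal*, 1967.

## A PROOFS OF THE LEMMAS AND THEOREMS

Write $e_i=g_i-iv$. Under Assumptions 1 and 3, this is an $\mathcal F_i$-martingale starting at zero. By Jensen's inequality, each increment of coordinate $j$ has second moment at least $s_j^2$. Hence

$$\mathbb E[e_i\mid v]=0,\qquad D_{i,j}\ge s_j^2/i,\qquad i^2D_{i,j}\text{ is nondecreasing in }i.\tag{8}$$

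### A.1 Proof of Proposition 1

*Proof.* By induction, the first coordinate of each group of $g_i$ equals $i$, and the others lie in $[-i,i]$. The grid spacing is therefore $i/B$.

For a sign coordinate $j$, put $K_i=Bg_{i,j}/i\in\{-B,\dots,B\}$. For $i\ge2$, this integer is the stochastic rounding of

$$K_{i-1}+(BX_{i,j}-K_{i-1})/i .$$

When $i\ge2B$, the increment has magnitude at most one. The integer then rises by one with probability $(B-K_{i-1})/(2i)$ and falls by one with probability $(B+K_{i-1})/(2i)$. This is a slowed version of the chain of Samaniego (1973). It follows that

$$\mathbb EK_i^2-B/2=(1-2/i)\,(\mathbb EK_{i-1}^2-B/2).$$

Thus $D_{N,j}=\mathbb EK_N^2/B^2\to1/(2B)$. By (8), $D_{N,j}\ge1/(2B)$ for $N\le2B$, and the recursion preserves this inequality. Sum over the sign coordinates. □

### A.2 Proof of Lemma 1

Fathi (2018) proves the following. If $P$ and $P'$ are probability measures on $\mathbb R^n$, $P$ is centered, and $\gamma$ is the standard Gaussian, then

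$$W_2^2(P,P')\le2\,\mathrm{KL}(P\|\gamma)+2\,\mathrm{KL}(P'\|\gamma),$$

where $W_2$ is the quadratic Wasserstein distance and the divergences are in nats.

We need one consequence. Let $\xi$ and $Y$ be real random variables with finite variances and finite differential entropies. Suppose $\xi$ is centered and is a nondecreasing function of $Y$. Then

$$\mathbb E[\xi Y]\ge\frac{2^{h(\xi)+h(Y)}}{2\pi e}.\tag{9}$$

Both sides scale alike, so we may assume that both entropies equal that of $\gamma$. The two divergences are then $(\mathbb E\xi^2-1)/2$ and $(\mathbb EY^2-1)/2$. A monotone coupling attains $W_2$ on the line, so $\mathbb E(\xi-Y)^2\le\mathbb E\xi^2+\mathbb EY^2-2$. This is (9).

*Proof of Lemma 1.* Let $S_i=(v,U_{\le i},g_i)$. On a new probability space, we construct one vector $Z\sim\mathcal N(0,I_d)$ and copies of the $S_i$ and $\xi_i$ with two properties:

- Each $S_i$ has its original law.
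- $Z$ is independent of $(v,U_{\le i})$.

The law of the whole trajectory need not be preserved. This is harmless, because $D_{i,j}$ and $H(g_i\mid v,U_{\le i})$ depend only on the law of $S_i$.

*The rates.* Begin with $Z$ independent of $S_0=(v,0)$. Once $S_i$ is constructed, define

$$r_{i,j}=h(Z_j)-h(Z_j\mid Z_{<j},S_i)\ge0 .$$

Then $r_{0,j}=0$. The chain rule and the second property give

$$\sum_jr_{i,j}=I(Z;S_i)=I(Z;g_i\mid v,U_{\le i})\le H(g_i\mid v,U_{\le i}),$$

which is (3). This quantity is finite, so $Z$ almost surely has a conditional density given $S_i$.

*The next noise vector.* Let $V_j$ be the conditional distribution function of $Z_j$ given $(Z_{<j},S_i)$, evaluated at $Z_j$. Given $(Z_{<j},S_i)$, the variable $V_j$ is uniform on $[0,1]$. Hence $V_1,\dots,V_d$ are independent uniform variables, jointly independent of $S_i$.

Let $\xi_{i+1,j}$ be the quantile function of the $j$-th noise coordinate, evaluated at $V_j$. By Assumption 3, the pair $(S_i,\xi_{i+1})$ has its original law.

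Given $(Z_{<j},S_i)$, the variable $\xi_{i+1,j}$ has the original noise law and is a nondecreasing function of $Z_j$. Apply (9) conditionally, and then Jensen's inequality:

$$\mathbb E[Z_j\xi_{i+1,j}]\ge\frac{2^{h(\xi_{1,j})+h(Z_j\mid Z_{<j},S_i)}}{2\pi e}=\tilde s_j2^{-r_{i,j}}.\tag{10}$$

*The next write.* Using fresh randomness, draw $(U_{i+1},g_{i+1})$ from its original conditional law given $(S_i,\xi_{i+1})$. Then $S_{i+1}$ has its original law. The conditional law of $U_{i+1}$ does not depend on $(Z,S_i,\xi_{i+1})$, so the second property is also preserved.

By Assumption 1 and the tower property,

$$\mathbb E[e_{i+1}\mid Z,S_i,\xi_{i+1}]=e_i+\xi_{i+1}.\tag{11}$$

Combining (10) and (11), and summing over $i$, gives

$$\mathbb E[Z_je_{N,j}]\ge\tilde s_j\sum_{i=0}^{N-1}2^{-r_{i,j}}.\tag{12}$$

*An upper bound on the correlation.* The error $e_{N,j}$ is a function of $S_N$. So for every real $\lambda$,

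$$h(Z_j\mid Z_{<j},S_N)\le\tfrac12\log\big(2\pi e\,\mathbb E(Z_j-\lambda e_{N,j})^2\big).$$

Minimizing over $\lambda$ yields

$$4^{-r_{N,j}}\le1-\frac{(\mathbb E[Z_je_{N,j}])^2}{N^2D_{N,j}}.$$

Together with (12), this proves (4). □

### A.3 Proof of Lemma 2

*Proof.* The seeds are independent of $v$, so

$$bd\ge H(g_i\mid U_{\le i})\ge H(g_i\mid v,U_{\le i})+I(v;g_i).\tag{13}$$

The coordinates of $v$ are independent, so $I(v;g_i)\ge\sum_jI(v_j;g_{i,j})$.

By (8), $g_{i,j}/i$ is $v_j$ plus a centered error that is uncorrelated with $v_j$ and has variance $D_{i,j}$. The best affine estimate of $v_j$ from it has squared error $a_j^2D_{i,j}/(a_j^2+D_{i,j})$. For $a_j>0$, the Gaussian bound on entropy therefore gives

$$I(v_j;g_{i,j})\ge\tfrac12\log(1+a_j^2/D_{i,j})-\Delta(v_j).$$

For $a_j=0$, both sides vanish. Substituting into (13) gives (5). □

### A.4 Proof of Theorem 1

*Proof.* Apply the arithmetic–geometric mean inequality to (4) and take logarithms:

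$$\log D_{N,j}+\log(1-4^{-r_{N,j}})\ge\log\tilde s_j^2-\frac2N\sum_{i=1}^{N-1}r_{i,j}.\tag{14}$$

The left side is concave and increasing in $(D_{N,j},r_{N,j})$. Combining (3) and (5) also gives

$$\sum_j\Big[r_{i,j}+\tfrac12\log(1+a_j^2/D_{i,j})\Big]\le bd+\sum_j\Delta(v_j).\tag{15}$$

*(a)* Put $\bar D_j=\sum_Nw_ND_{N,j}$ and $\bar r_j=\sum_Nw_Nr_{N,j}$. Since $\sum_{N>i}\frac1{N(N+1)}=\frac1{i+1}$, the weights satisfy

$$\sum_{N=i+1}^M\frac{w_N}{N}\le w_i .$$

Average (14) with these weights. Concavity and $r_{i,j}\ge0$ give

$$\log\bar D_j+\log(1-4^{-\bar r_j})\ge\log\tilde s_j^2-2\bar r_j .$$

Rearranging,

$$\bar r_j\ge\tfrac12\log(1+\tilde s_j^2/\bar D_j)\ge\tfrac12\log(1+s_j^2/\bar D_j)-\Delta(\xi_{1,j}).$$

Now average (15) with the same weights. The function $D\mapsto\log(1+a_j^2/D)$ is convex, so

$$\sum_jR_j(\bar D_j)\le(b+\Delta)d .$$

Thus $\sum_Nw_N\mathcal E_N=\sum_j\bar D_j\ge D^*(b+\Delta)$. Every $\mathcal E_N$ is finite and $\sum_N1/(N+1)$ diverges, so the bound on the limit superior follows.

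*(b)* Put $\hat r_j=\frac1N\sum_{i=1}^Nr_{i,j}\ge0$. Dropping the negative term on the left of (14) gives $s_j^2/D_{N,j}\le4^{\hat r_j+\Delta(\xi_{1,j})}$. Hence

$$\tfrac12\log(1+s_j^2/D_{N,j})\le\hat r_j+\Delta(\xi_{1,j})+\tfrac12 .$$

For $i\le N$, (8) gives $1+a_j^2/D_{i,j}\ge(i/N)^2(1+a_j^2/D_{N,j})$. Since $N!\ge(N/e)^N$,

$$\tfrac12\log(1+a_j^2/D_{N,j})\le\frac1N\sum_{i=1}^N\tfrac12\log(1+a_j^2/D_{i,j})+\log e .$$

Add the last two displays, sum over $j$, and use (15) averaged over $i$. As $\frac12+\log e<2$, we obtain $\sum_jR_j(D_{N,j})\le(b+\Delta+2)d$.

*(c)* By (3), $\frac1d\sum_jr_{i,j}\le b$ for every $i$. Averaging (14) over $j$ gives

$$\log(\mathcal E_N/d)+\log(1-4^{-b})\ge\log(\sigma^2/d)-2\Delta-2b,$$

which is the claim. □

### A.5 Proof of Proposition 2

*Proof.* Use the construction of Appendix A.2. Only (11) changes. It gains a bias term whose second moment is at most $\tau^2$, by Jensen's inequality. Each such term lowers $\mathbb E\langle Z,e_N\rangle$ by at most $\tau\sqrt d$.

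Put $\rho_i=\frac1d\sum_jr_{i,j}$. Summing (10) over $i$ and $j$, and using Cauchy–Schwarz on the left, gives

$$N\sqrt{d\,\mathcal E_N}\ge\mathbb E\langle Z,e_N\rangle\ge\sigma\sqrt d\sum_{i<N}2^{-\rho_i}-N\tau\sqrt d .$$

The Gaussian rate–distortion bound needs no unbiasedness. It gives $I(v;g_i)\ge\frac d2\log\max\{1,A^2/\mathcal E_i\}$. By (3) and (13), for $i\ge1$,

$$2^{-\rho_i}\ge2^{-b}\max\{1,A/\sqrt{\mathcal E_i}\}.$$

Substitute this, divide by $N\sqrt d$, and let $N\to\infty$. □

### A.6 Proof of Lemma 3

*Proof.* The conditional mean of $z_i$ is $z_{i-1}+(X_i-z_{i-1})/i$. Multiplying by $i$ shows that writes are unbiased.

Put $q=(1+\omega)k/(k+1)$. Equation (7) rearranges to $\omega A^2+\eta=(1-q)D$, so $0<q\le1$.

At step $i$, the input to $Q$ is $y=((n-1)z_{i-1}+X_i)/n$. It satisfies $\mathbb E[y\mid v]=v$ and

$$u:=\mathbb E\|y-v\|^2\le\frac{(n-1)^2\mathcal E_{i-1}+\sigma^2}{n^2},$$

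where the first term in the numerator is zero for $i=1$. Therefore

$$\mathbb E\|Q(y)-v\|^2\le(1+\omega)u+\omega A^2+\eta=(1-q)D+q\,\frac{k+1}{k}\,u.\tag{16}$$

We prove $\mathcal E_i\le D+\sigma^2/i$ by induction, using $\sigma^2=kD$.

If $i\le k+1$, a write always occurs, and $u\le((i-1)^2D+i\sigma^2)/i^2$. Since $(i-1)/i\le k/(k+1)$,

$$\frac{k+1}k\,u\le D\Big(\frac{i-1}i+\frac{k+1}i\Big)=D+\frac{\sigma^2}i .$$

The claim follows from (16).

If $i>k+1$, then $n=k+1$, and the induction hypothesis gives

$$\frac{k+1}k\,u\le D+\frac k{k+1}\cdot\frac{\sigma^2}{i-1}.$$

By (16), the error after a write obeys the same bound. A write occurs independently with probability $p=(k+1)/i$. Hence

$$\mathcal E_i\le D+\frac{\sigma^2}{i-1}\Big(1-p+\frac{pk}{k+1}\Big)=D+\frac{\sigma^2}i .\qquad\square$$

### A.7 Proof of Theorem 2

*Proof.* Rescale so that $\sigma=1$. Take $0<b'<b$, and define $\varphi\in(0,\pi/2)$ by $\sin\varphi=2^{-b'}$. By Wyner (1967), the unit sphere of $\mathbb R^d$ can be covered by $(\sin\varphi)^{-d(1+o(1))}$ caps of angular radius $\varphi$. Let $C$ be the set of their centers.

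The support function of $C$ is at least $\cos\varphi$ in every unit direction. Its convex hull therefore contains the ball of radius $\cos\varphi$.

For $y\neq0$, draw $c\in C$ with mean $\cos\varphi\cdot y/\|y\|$. Independently, round $\|y\|/\cos\varphi$ stochastically to a multiple $J\delta$ of a fixed $\delta>0$. Set $Q(y)=J\delta c$ and $Q(0)=0$. This quantizer is unbiased, and

$$\mathbb E\|Q(y)-y\|^2\le\tan^2\varphi\,\|y\|^2+\delta^2/4 .$$

Lemma 3 applies with $1+1/\omega=4^{b'}$ and $\eta=\delta^2/4$. By continuity, we can choose $b'$ and $\delta$, independently of $d$, so that the root of (7) satisfies $D\le(1+\varepsilon)D^*(b)$.

It remains to count bits. Store $c$ with a fixed-length code and $J$ in unary. At every step, the stored integer satisfies

$$\delta^2\,\mathbb EJ^2=\mathbb E\|z_i\|^2\le A^2+D+1 .$$

The mean length is thus at most $(b'+o(1))d+2+\sqrt{A^2+D+1}/\delta$, uniformly over steps and sources. This is at most $bd$ for large $d$. □

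### A.8 Proof of Corollary 1

*Proof.* At update $t$, write the accumulated average as $L(\theta_{t-1}-\theta_*)+\zeta_t$. Given the past, $\zeta_t$ is centered. By Theorem 1(c), its second moment is at least $\sigma^2/N_{\max}$.

Apart from additive rounding errors, the momentum and parameter recursions are linear with deterministic scalar coefficients. The initial momentum is zero, and $\theta_*$ and $\zeta_t$ enter only through $\theta_*-\zeta_t/L$. So there are deterministic scalars $c_t$ such that

$$\hat\theta=\theta_0+\sum_{t=1}^Tc_t(\theta_*-\theta_0-\zeta_t/L)+W,$$

where $W$ is a fixed linear combination of the momentum and parameter rounding errors.

In chronological order, these rounding errors and the $\zeta_t$ form a martingale difference sequence. They are therefore centered and mutually orthogonal. With $c=\sum_tc_t$, we have $\sum_tc_t^2\ge c^2/T$, and so

$$\mathbb E\|\hat\theta-\theta_*\|^2\ge(1-c)^2\|\theta_0-\theta_*\|^2+\frac{c^2\sigma^2}{L^2TN_{\max}} .$$

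Minimize over $c$ and multiply by $L/2$. □
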